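# Optimal Target Loci of Fixed Sensor Placements in 2D and 3D

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the set of target positions for which one fixed sensor placement is optimal. We call this set the optimal locus and consider range-only, bearing-only and received-signal-strength (RSS) sensors. For $n\ge3$ range-only sensors in 2D, we prove that the locus has at most $4n-10$ points, unless the sensors lie on a circle around their weighted centroid. The bound is attained for every $n$. For the other two sensor types the sharp bound is $2n-2$. In 3D we prove that the locus is always finite. We then ask whether $m$ prescribed targets can all lie in the locus. In 2D this takes exactly $m$ range-only sensors in the worst case. In 3D it is always possible with bearing-only or RSS sensors, but no range-only network of any size is optimal at all twelve vertices of a regular icosahedron.

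## I. Introduction

The accuracy with which a sensor network localizes a target depends on the geometry of the sensors as seen from the target. For a single target, the best geometries are well understood. They were characterized in 2D in [1], [2], among other works. Zhao, Chen and Lee [3] treated three sensor types in 2D and 3D at once. They showed that, when no sensor dominates the others, a placement is optimal exactly when its weighted bearings form a tight frame.

These results fix the target and move the sensors. Once a network is installed, however, the sensors are fixed and the target moves. This paper addresses the reverse question: *for how many target positions can one placement be optimal?* Two sensors in 2D subtend a right angle along a whole circle, so a target can move without any loss of optimality. We ask which other networks have this property, how large the set of optimal positions can be otherwise, and whether it can be prescribed.

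The closest earlier work concerns several targets. Moreno-Salinas, Pascoal and Aranda [4] combine the single-target conditions with numerical and Pareto optimization. Xu et al. [5] optimize time-of-arrival networks in which some sensors are shared between targets. Yoosefian Nooshabadi, Sipahi and Lessard [6] study two targets under a stealth constraint. In their unconstrained-position case, they use the circle above for two sensors and send larger networks to infinity. To our knowledge, there is no earlier sharp bound on the number of optimal target positions of $n$ sensors. Nor has it been decided whether arbitrary targets can attain exact optimality simultaneously.

In 2D we show that the range-only optimality condition has the form of the lens equation of gravitational lensing. The upper bound then follows from a theorem of Khavinson and Neumann [7]. Its sharpness does not follow from the lensing examples, because sensor weights must be positive. We obtain it by embedding the extremal polynomials of Geyer [8] in a ring of sensors. The device of perturbing a ring by a small central weight is borrowed from Rhie [9].

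In 3D we use different tools. Finiteness is proved by counting zeros and poles on a complex curve. The icosahedral obstruction comes from an explicit positivity certificate. Thus the three sensor types, which are interchangeable for one target [3], behave differently for several.

Section II collects preliminaries, and Section III formulates the problem. Sections IV and V analyze optimal loci in 2D and 3D. Section VI treats prescribed targets, and Section VII concludes.

## II. Preliminaries to Complex Function Theory

We need two results on the equation $\bar z=R(z)$.

**Lemma II.1** ([7, Theorem 1]). *If $R$ is a rational function of degree $\delta\ge2$, then $\bar z=R(z)$ has at most $5\delta-5$ solutions in $\mathbb C$.*

**Lemma II.2** ([8, Corollary 2 and its proof]). *For every $\delta\ge2$ there is a polynomial $P$ of degree $\delta$ such that $\bar z=P(z)$ has $3\delta-2$ solutions, with $|P'|\ne1$ at each of them.*

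A *Blaschke product* of degree $k\ge0$ is a function
$$B(z)=\omega\prod_{j=1}^k\frac{z-a_j}{1-\bar a_jz},\qquad|\omega|=1,\quad|a_j|<1 .$$
Let $k\ge1$. Then $B$ maps the unit disk, the unit circle and the exterior of the circle to themselves, and
$$\frac{zB'(z)}{B(z)}=\sum_{j=1}^k\frac{1-|a_j|^2}{|z-a_j|^2}>0\qquad\text{for }|z|=1. \tag{1}$$
Hence $B$ takes each value of modulus one at $k$ distinct points, all on the unit circle.

**Lemma II.3** (Heins [10]). *Any $m$ points of the open unit disk are critical points of some Blaschke product of degree $m+1$.*

## III. Problem Formulation

### A. Sensor Model

A *network* consists of $n$ sensors of one type, at distinct positions $s_i\in\mathbb R^d$, where $d=2$ or $3$. Sensor $i$ has noise variance $\sigma_i^2$ and *weight* $w_i=1/\sigma_i^2>0$. Set $\nu=1$ for range-only sensors and $\nu=2$ for bearing-only or RSS sensors. For a target $p\notin\{s_1,\dots,s_n\}$, define
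$$q_i=(p-s_i)^T(p-s_i),\qquad G(p)=\sum_{i=1}^nw_i\frac{(p-s_i)(p-s_i)^T}{q_i^{\nu}} .$$
This is the frame operator of [3]. The Fisher information matrix (FIM) is $F=G$ for range-only and RSS sensors, and $F=(\operatorname{tr}G)I_d-G$ for bearing-only sensors. In the terminology of [3], the placement is *regular optimal* for $p$ when
$$G(p)=\lambda I_d,\qquad\lambda=\frac1d\sum_{i=1}^nw_iq_i^{1-\nu}. \tag{2}$$
Equivalently, $\det F$ attains its upper bound $(\operatorname{tr}F/d)^d$. Throughout this paper, optimal means regular optimal.

### B. Optimal Locus

**Definition III.1.** The *optimal locus* $\mathcal L$ of a network is the set of $p\in\mathbb R^d\setminus\{s_1,\dots,s_n\}$ that satisfy (2). The network *serves* a set of targets if they all lie in $\mathcal L$.

**Problem III.2.** Determine when $\mathcal L$ is infinite, how large it can be when it is finite, and whether every finite set of targets can be served.

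**Remark III.3.** For range-only sensors, $\operatorname{tr}F$ does not depend on $p$. So $\mathcal L$ is the set where the network reaches the absolute accuracy limit of its sensors. For the other types, optimality is relative to the current sensor-target ranges, as in [3]. In existence statements we choose both positions and weights. Bounds on $|\mathcal L|$ and impossibility statements hold for all weights.

A similarity transformation of the sensors transforms $\mathcal L$ in the same way. We use this freely to normalize. Table I summarizes the results.

**Table I.** Results for $n\ge3$ sensors and $m\ge2$ targets.

| Sensor type | $\mathcal L$ is infinite | Largest finite $\mathcal L$ | Sensors needed for $m$ targets, worst case |
|---|---|---|---|
| Range-only, 2D | exactly for balanced rings | $4n-10$ | $m$ |
| Bearing-only or RSS, 2D | never | $2n-2$ | at most $m+1$ |
| Range-only, 3D | never | $O(n^3)$ | no number suffices if $m\ge12$ |
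| Bearing-only or RSS, 3D | never | $O(n^3)$ | at most $5m+1$ |

### C. Complex Form in 2D

Identify $\mathbb R^2$ with $\mathbb C$, write $z$ for the target, and let $\theta_i=\arg(z-s_i)$. As is well known [1]–[3], the trace-free part of $G$ vanishes exactly when $\sum_iw_iq_i^{1-\nu}e^{-2\mathrm i\theta_i}=0$. For range-only sensors this reads
$$\Phi(z):=\sum_{i=1}^nw_i\frac{\bar z-\bar s_i}{z-s_i}=0. \tag{3}$$
For bearing-only or RSS sensors it reads
$$\sum_{i=1}^n\frac{w_i}{(z-s_i)^2}=0. \tag{4}$$

## IV. Optimal Loci in 2D

The first three subsections concern range-only sensors. Write
$$\Phi(z)=\bar z\,C(z)-E(z),\qquad C(z)=\sum_i\frac{w_i}{z-s_i},\qquad E(z)=\sum_i\frac{w_i\bar s_i}{z-s_i}.$$

### A. Balanced Rings

**Definition IV.1.** A network is a *balanced ring* if its sensors lie on a circle centered at the weighted centroid $\sum_iw_is_i/\sum_iw_i$.

For a balanced ring on the unit circle, $\bar s_is_i=1$ and $\sum_iw_i\bar s_i=0$. Therefore $zE(z)-C(z)=\sum_iw_i\bar s_i=0$, and
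$$\Phi(z)=(|z|^2-1)\,\frac{C(z)}z, \tag{5}$$
where the singularity at $0$ is removable.

The next lemma produces balanced rings from Blaschke products. The partial fraction expansion in its proof is familiar from the study of Poncelet curves [11].

**Lemma IV.2.** *Let $b$ be a Blaschke product of degree $k-2\ge0$, and let $B=z^2b$. Place sensors at the $k$ solutions $s_i$ of $B=1$, with weights $w_i=1/(s_iB'(s_i))$. This is a balanced ring, and*
$$\Phi(z)=(1-|z|^2)\frac{b(z)}{1-B(z)} . \tag{6}$$

*Proof.* The weights are positive by (1). The rational function $zb/(B-1)$ vanishes at infinity. Its only poles are the points $s_i$, and they are simple with residues $w_i$. Hence it equals $C$. In particular $\sum_iw_i\bar s_i=-C(0)=0$, so the ring is balanced. Now (6) follows from (5). ∎

### B. Upper Bound

**Theorem IV.3 (Range-only locus).** *Consider $n\ge3$ range-only sensors in $\mathbb R^2$.*

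*(i) If they form a balanced ring, then $\mathcal L$ consists of the circle with the sensors removed, together with at most $n-2$ points inside it.*

*(ii) Otherwise $|\mathcal L|\le4n-10$.*

*Proof.* Write $C=Q/\prod_i(z-s_i)$ and $E=N/\prod_i(z-s_i)$. Then $\deg Q=n-1$ and $\deg N\le n-1$.

(i) Normalize the circle to be the unit circle. By (5), the locus consists of the circle without the sensors and the zeros of the polynomial $Q/z$, which has degree $n-2$. A zero of $C$ satisfies $\sum_iw_i(z-s_i)/|z-s_i|^2=0$. It is therefore a strict convex combination of the sensors, and lies inside the circle.

(ii) Let $R=N/Q$ and $\delta=\deg R$. The greatest common divisor of $N$ and $Q$ has degree $n-1-\delta$. Comparing the residues of $E$ and $C$ gives
$$R(s_i)=\bar s_i,\qquad i=1,\dots,n. \tag{7}$$
In particular $\delta\ge1$.

Every $z\in\mathcal L$ satisfies $\bar zQ(z)=N(z)$. So it is either a common zero of $N$ and $Q$ or a solution of $\bar z=R(z)$. By (7), $n$ solutions of the latter equation are sensors, and these do not belong to $\mathcal L$. If $\delta\ge2$, Lemma II.1 gives
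$$|\mathcal L|\le(n-1-\delta)+(5\delta-5)-n=4\delta-6\le4n-10 .$$

Suppose $\delta=1$. Then $z\mapsto\overline{R(z)}$ is an orientation-reversing Möbius map that fixes $s_1,s_2,s_3$. It is thus the reflection in the circle or line through them. It sends $\infty$ to the finite point $\sum_iw_is_i/\sum_iw_i$, so it is the reflection in a circle with that center. By (7) all sensors lie on this circle. The network is then a balanced ring, which was excluded. ∎

### C. Sharpness

**Theorem IV.4.** *For every $n\ge3$ there is a network of $n$ range-only sensors in $\mathbb R^2$ with $|\mathcal L|=4n-10$.*

*Proof.* Put $k=n-1$, and assume first that $k\ge3$. Take $P$ of degree $k-1$ from Lemma II.2.

We normalize $P$ as follows. Let $\zeta_0$ solve $\bar\zeta=P(\zeta)$, and let $\alpha\neq0$. The polynomial $(P(\zeta_0+\alpha\zeta)-\bar\zeta_0)/\bar\alpha$ also has the properties in Lemma II.2, and it vanishes at $0$. The leading coefficient is multiplied by $\alpha^{k-1}/\bar\alpha$, which can be any nonzero number. So we may assume
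$$P(\zeta)=-\zeta\prod_{j=1}^{k-2}(\zeta-a_j).$$
The equation $\bar\zeta=P(\zeta)$ has $3k-6$ nonzero solutions.

For small $t>0$, let
$$b_t(z)=\prod_{j=1}^{k-2}\frac{z-ta_j}{1-t\bar a_jz},\qquad B_t=z^2b_t,\qquad\varepsilon=t^{k-2}.$$
Take the ring of Lemma IV.2 for $b_t$, and add a sensor of weight $\varepsilon$ at the origin. This network has $n$ sensors, and
$$\Phi_t(z)=(1-|z|^2)\frac{b_t(z)}{1-B_t(z)}+\varepsilon\frac{\bar z}z .$$

*Zeros near the center.* For $\zeta\ne0$,
$$\frac\zeta\varepsilon\,\Phi_t(t\zeta)=\bar\zeta+\zeta\,\frac{1-t^2|\zeta|^2}{1-B_t(t\zeta)}\prod_{j=1}^{k-2}\frac{\zeta-a_j}{1-t^2\bar a_j\zeta}.$$
The right side is smooth in $(t,\zeta)$ near $t=0$. At $t=0$ it equals $\bar\zeta-P(\zeta)$, whose real Jacobian determinant $|P'|^2-1$ is nonzero at every zero. By the implicit function theorem, the $3k-6$ nonzero zeros persist for small $t$. They give $3k-6$ points of $\mathcal L$ at distance of order $t$ from the origin.

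*Zeros near the ring.* Define
$$K_t=z^2(1-B_t)\Phi_t=(1-|z|^2)B_t+\varepsilon|z|^2(1-B_t).$$
This is real wherever $B_t$ is real. It therefore suffices to solve $(\operatorname{Re}K_t,\operatorname{Im}B_t)=(0,0)$. At $t=0$ and $z=\rho e^{\mathrm i\theta}$, this pair equals
$$\big((1-\rho^2)\rho^k\cos k\theta,\ \rho^k\sin k\theta\big).$$
It vanishes at the $k$ roots of $z^k=-1$, and its Jacobian matrix there is $\operatorname{diag}(2,-k)$. These $k$ zeros also persist. They are not sensors, since $B_t$ is close to $-1$ there.

Thus $|\mathcal L|\ge(3k-6)+k=4n-10$. The sensors are not concyclic, so Theorem IV.3 gives equality.

For $k=2$, take $b_t=1$ and $\varepsilon=t$. The two zeros near the ring are then all that is needed. ∎

**Example IV.5.** Put weight $7$ at each cube root of unity and weight $6$ at the origin. Let $z=-1/3$ or $z=-2/3$. The two sensors on the real axis contribute $7+6=13$ to (3). The other two are at offsets $(\pm1/6,\pm\sqrt3/2)$ from the target, and together contribute $14\cdot\frac{1-27}{1+27}=-13$. Hence both points lie in $\mathcal L$. By rotational symmetry there are $6=4\cdot4-10$ optimal positions.

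### D. Bearing-only and RSS Sensors

This case is simpler, because (4) is holomorphic.

**Proposition IV.6.** *For $n\ge2$ bearing-only or RSS sensors in $\mathbb R^2$, we have $|\mathcal L|\le2n-2$, and this bound is attained. Any $m$ targets can be served by $m+1$ collinear sensors.*

*Proof.* Clearing denominators in (4) gives a polynomial of degree $2n-2$. This proves the bound.

Given $m$ targets, translate them into the upper half-plane, and let $\psi(z)=(z-\mathrm i)/(z+\mathrm i)$. By Lemma II.3, their images under $\psi$ are critical points of a Blaschke product $B$ of degree $m+1$. Let $\chi$ be a Möbius map from the disk onto the lower half-plane with $\chi(B(1))=0$.

The function $f=\chi\circ B\circ\psi$ vanishes at infinity. It has $m+1$ poles, all real and simple. Its residues are positive, because it maps the upper half-plane to the lower one. Hence $f=\sum_{i=1}^{m+1}w_i/(z-s_i)$ with $w_i>0$, and (4) is the equation $f'=0$.

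This equation holds at the targets and at their mirror images in the real axis. These are $2m=2n-2$ distinct points. ∎

## V. Optimal Loci in 3D

In 3D, condition (2) imposes five equations on three unknowns. Counting equations does not exclude special networks like the balanced rings, since a network has arbitrarily many parameters. We show that no such network exists.

**Theorem V.1 (Finiteness).** *For each of the three sensor types, the optimal locus of every network in $\mathbb R^3$ is finite. It has at most $4n(8n-1)^2$ points.*

### A. Passing to a Complex Curve

Suppose that $\mathcal L$ is infinite. Being semialgebraic, it contains a semialgebraic arc. The Zariski closure of this arc in $\mathbb C^3$ is a curve. One of its irreducible components, $\Gamma$, contains infinitely many points of $\mathcal L$.

Let $X$ be the normalization of the projective closure of $\Gamma$. It is a compact connected Riemann surface. On $X$, the target position $p$ is a nonconstant meromorphic vector function, no $q_i$ vanishes identically, and (2) holds identically. Transposes below involve no complex conjugation.

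In a local coordinate $t$ centered at $x\in X$, we have either
$$p=p(x)+t^k(v+O(t))\qquad\text{or}\qquad p=t^{-k}(v+O(t)),$$
with $k=k(x)\ge1$ and $v\neq0$. We call $x$ a *finite point* in the first case and a *pole* in the second.

For $\nu=1$, the number $\lambda$ is a positive constant. Applying (2) to $\dot p=dp/dt$ then gives
$$\sum_iw_i\frac{\dot q_i}{q_i}(p-s_i)=2\lambda\dot p . \tag{8}$$

A nonzero vector $\xi\in\mathbb C^3$ is *null* if $\xi^T\xi=0$. We use three elementary facts.

- **(N1)** A null vector is not a complex multiple of a real vector.
- **(N2)** If $\xi$ is null, the real vectors $e$ with $\xi^Te=0$ form a line. This holds because $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$ are independent by (N1).
- **(N3)** A two-dimensional subspace of $\mathbb C^3$ contains at most two null directions. This holds because a nondegenerate quadratic form on $\mathbb C^3$ cannot vanish on such a subspace.

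### B. Local Analysis

**Lemma V.2.** *If $x$ is a finite point and $q_j(x)=0$, then $\nu=1$, $p(x)=s_j$, and $q_j$ vanishes to order exactly $2k(x)$.*

*Proof.* Suppose first that $p(x)$ is a sensor. It must be $s_j$, and all other $q_i$ are nonzero at $x$. By (2), the trace-free part of the $j$th term of $G$ is then holomorphic at $x$. This part equals
$$w_jq_j^{-\nu}t^{2k}\big(vv^T-\tfrac13(v^Tv)I_3+O(t)\big).$$
The leading matrix is nonzero, since $vv^T$ has rank one. Hence $\nu\operatorname{ord}q_j\le2k$. But $\operatorname{ord}q_j\ge2k$, so $\nu=1$ and $\operatorname{ord}q_j=2k$.

It remains to exclude the case that $p(x)$ is not a sensor. Let $\mathcal I=\{i:q_i(x)=0\}$. For $i\in\mathcal I$, the vectors $\xi_i=p(x)-s_i$ are null. Their differences are real and nonzero, so by (N1) no two of them are parallel.

Let $\nu=1$. Taking residues in (8) gives $\sum_{i\in\mathcal I}w_i(\operatorname{ord}q_i)\,\xi_i=0$. Thus $p(x)$ is a convex combination of sensors, and so it is real. This contradicts (N1).

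Let $\nu=2$. Let $r$ be the largest order of any $q_i$ at $x$, and let $\mathcal K\subseteq\mathcal I$ be the set of indices attaining it. Write $q_i=\beta_it^r+\cdots$ for $i\in\mathcal K$. Since $\lambda$ has a pole of order at most $r$, the coefficient of $t^{-2r}$ in (2) gives
$$\sum_{i\in\mathcal K}w_i\beta_i^{-2}\xi_i\xi_i^T=0. \tag{9}$$
For $i\in\mathcal I$ we have $q_i=2(v^T\xi_i)t^k+O(t^{k+1})$, so $r\ge k$. There are two cases.

- If $r=k$, then $\beta_i=2v^T\xi_i$. Multiplying (9) by $v^T$ on the left and $v$ on the right gives $\sum_{i\in\mathcal K}w_i=0$, which is false.
- If $r>k$, then $v^T\xi_i=0$ for $i\in\mathcal K$, so $|\mathcal K|\le2$ by (N3). The matrices $\xi_i\xi_i^T$ in (9) are then linearly independent, which is again a contradiction. ∎

**Lemma V.3.** *Let $x$ be a pole. Then no $q_i$ vanishes at $x$. If $\nu=1$, then in addition $v$ is null, every $q_i$ has a pole of order at most $k(x)$, and some three sensors are collinear.*

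*Proof.* Put $u_i=w_iq_i^{-\nu}$ and
$$y=\frac12\Big(\sum_iu_i\Big)p-\sum_iu_is_i,\qquad S=\sum_iu_is_is_i^T .$$
Then (2) becomes
$$py^T+yp^T=\lambda I_3-S. \tag{10}$$

Let $\mathcal J$ be the set of indices for which $q_i$ is holomorphic at $x$. Suppose $\mathcal J$ is empty. For $\nu=2$ there is nothing to prove. For $\nu=1$ we have $S\to0$ as $t\to0$. Then (10) makes $\lambda I_3$ a limit of matrices of rank at most two, which is impossible.

So assume $\mathcal J\ne\emptyset$. Since $q_i=t^{-2k}(v^Tv+O(t))$, the vector $v$ is null. The identity
$$q_i-q_j=2p^T(s_j-s_i)+\|s_i\|^2-\|s_j\|^2$$
shows that all pole orders are at most $k$. It also shows that $v^T(s_i-s_j)=0$ for $i,j\in\mathcal J$.

Let $\mathcal K\subseteq\mathcal J$ be the set of indices for which $\operatorname{ord}q_i$ is largest, and fix $l\in\mathcal K$. By (N2), there are a real unit vector $e$ and distinct real numbers $h_i$ with
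$$s_i=s_l+h_ie,\qquad i\in\mathcal K .$$
The limits $\alpha_i=\lim_{t\to0}u_i/u_l$ are finite, and they are nonzero exactly for $i\in\mathcal K$. In particular $S/u_l$ is bounded. So is $\lambda/u_l$, because it is a linear combination of the functions $q_l(q_l/q_i)^{\nu-1}$.

In Hermitian norms, $\|py^T+yp^T\|^2=2\|p\|^2\|y\|^2+2|\bar p^Ty|^2$. As $\|p\|\to\infty$, equation (10) therefore forces $y/u_l\to0$. This means
$$\Big(\sum_i\frac{u_i}{u_l}\Big)p\ \longrightarrow\ 2\sum_{i\in\mathcal K}\alpha_is_i .$$
Consequently $\sum_{\mathcal K}\alpha_i=0$, and $\sum_{\mathcal K}\alpha_is_i=(\sum_{\mathcal K}\alpha_ih_i)e$ is a multiple of $v$. By (N1), $\sum_{\mathcal K}\alpha_ih_i=0$. The $\alpha_i$ are nonzero and the $h_i$ are distinct, so these two relations force $|\mathcal K|\ge3$. This gives three collinear sensors.

Finally, suppose some $q_i$ vanishes at $x$. Then $q_i(x)=0$ for all $i\in\mathcal K$. From $q_i=q_l-2h_ie^T(p-s_l)+h_i^2$ we obtain $2e^T(p-s_l)\to h_i$ for each $i\in\mathcal K\setminus\{l\}$. There are at least two distinct such $h_i$, which is a contradiction. ∎

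### C. Proof of Theorem V.1

*Bearing-only and RSS sensors.* By the two lemmas, no $q_i$ has a zero on $X$. So every $q_i$ is constant, and infinitely many points of $\mathcal L$ have the same distances to the sensors. The sensors are not collinear, since $G$ has rank three on $\mathcal L$. But three spheres with noncollinear centers have at most two common points. This is a contradiction.

*Range-only sensors.* Define
$$D=\sum_{x\text{ a pole}}k(x)\ge1,\qquad\kappa_i=\sum_{x:\,p(x)=s_i}k(x)\ge0 .$$
These are the degree of $\Gamma$ and its multiplicity at $s_i$. Let $\mu_i(x)\in\{0,\dots,k(x)\}$ be the pole order of $q_i$ at a pole $x$. By the two lemmas, $q_i$ has exactly $2\kappa_i$ zeros, counted with multiplicity. It has equally many poles, so
$$2\kappa_i=\sum_x\mu_i(x)\le D. \tag{11}$$
At a pole, the coefficient of $t^{-k-1}$ in (8) gives $\sum_iw_i\mu_i(x)=2\lambda k(x)$. Summing over the poles yields
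$$\sum_iw_i\kappa_i=\lambda D. \tag{12}$$

By Lemma V.3 we may assume that $s_1,s_2,s_3$ lie on a line $\Lambda$. The curve $\Gamma$ is not the complexification of $\Lambda$, because its directions at the poles are null. Hence we can choose $p_*\in\mathcal L\cap\Gamma$ outside $\Lambda$.

Let $\Pi=\{\ell=0\}$ be a plane that misses $p_*$, where $\ell$ is affine. Then $\ell\circ p$ is not identically zero, and it has at most $D$ poles. Counting its zeros gives
$$\sum_{s_i\in\Pi}\kappa_i\le D. \tag{13}$$

Put $\varphi_i=\sqrt{w_i/\lambda}\,(s_i-p_*)/\|s_i-p_*\|$, so that $\sum_i\varphi_i\varphi_i^T=I_3$. For a set $\mathcal T$ of three indices, let $\pi_{\mathcal T}=(\det[\varphi_i]_{i\in\mathcal T})^2$. By the Cauchy–Binet formula,
$$\sum_{\mathcal T}\pi_{\mathcal T}\prod_{i\in\mathcal T}(1+\tau\kappa_i)=\det\Big(I_3+\tau\sum_i\kappa_i\varphi_i\varphi_i^T\Big).$$
Comparing the constant and linear terms in $\tau$, and using (12), we obtain
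$$\sum_{\mathcal T}\pi_{\mathcal T}=1,\qquad\sum_{\mathcal T}\pi_{\mathcal T}\sum_{i\in\mathcal T}\kappa_i=D .$$
If $\pi_{\mathcal T}>0$, the three sensors of $\mathcal T$ span a plane that misses $p_*$. So $\sum_{i\in\mathcal T}\kappa_i\le D$ by (13). Since the weighted average of these sums is $D$, we conclude that
$$\sum_{i\in\mathcal T}\kappa_i=D\qquad\text{whenever }\pi_{\mathcal T}>0. \tag{14}$$

The $\varphi_i$ span $\mathbb R^3$, so some sensor $s_j$ lies off the plane through $\Lambda$ and $p_*$. Then (14) applies to $\{1,2,j\}$, $\{1,3,j\}$ and $\{2,3,j\}$. On the other hand, (13) gives $\kappa_1+\kappa_2+\kappa_3+\kappa_j\le D$. Hence $\kappa_1=\kappa_2=\kappa_3=0$ and $\kappa_j=D$. This contradicts (11).

*The bound.* We have shown that $\mathcal L$ is finite. The entries of $(G-\lambda I_3)\prod_iq_i^\nu$ are polynomials of degree at most $4n$. Their common real zeros are the points of $\mathcal L$ and possibly some sensors. By Milnor's theorem [12], a real algebraic subset of $\mathbb R^3$ defined in degree at most $\delta$ has at most $\delta(2\delta-1)^2$ connected components. ∎

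## VI. Placements for Prescribed Targets

We now fix the targets and look for a network that serves them. Proposition IV.6 already covers bearing-only and RSS sensors in 2D.

### A. Explicit Construction for Range-only Sensors in 2D

**Theorem VI.1.** *Consider $m\ge2$ distinct targets in $\mathbb R^2$. If they are collinear, the least number of range-only sensors that can serve them is exactly $m$. Otherwise $m-1$ sensors suffice.*

*Proof.* Sufficiency: Choose a closed disk that contains all targets and has $h$ of them on its boundary.

For collinear targets, take the two extreme ones as a diameter, so that $h=2$. Otherwise take an edge of the convex hull. Among the targets off the line of this edge, take one that sees the edge under the smallest angle. By the inscribed angle theorem, the circle through this target and the endpoints of the edge encloses all targets. So $h\ge3$.

Normalize to the unit disk. Let $b$ be a Blaschke product whose zeros are the $m-h$ interior targets. Choose its constant $\omega$ so that $z^2b(z)\ne1$ at the boundary targets. By (6), the ring of Lemma IV.2 serves all targets. It has $m-h+2$ sensors.

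Necessity: Place the collinear targets on the real axis. There $\Phi$ agrees with the rational function $\sum_iw_i(z-\bar s_i)/(z-s_i)$. This function has degree at most $n$ and tends to $\sum_iw_i>0$ at infinity. So it has at most $n$ zeros, and $n\ge m$. ∎

The proof gives the following construction.

**Algorithm 1.** Range-only placement for prescribed targets in 2D.

1. Normalize an enclosing disk to be the unit disk. Let $a_j$ be the interior targets.
2. Form $B=\omega z^2\prod_j(z-a_j)/(1-\bar a_jz)$, with $|\omega|=1$ and $B\ne1$ at the boundary targets.
3. Place the sensors at the roots $s_i$ of $B=1$.
4. Take $\sigma_i^2$ proportional to $2+\sum_j(1-|a_j|^2)/|s_i-a_j|^2$.

**Example VI.2.** Take the targets $(\pm3,0)$, the disk of radius $\sqrt{41}$ about the origin, and $\omega=-1$. The algorithm returns four identical sensors at $(\pm5,\pm4)$. Seen from $(3,0)$, the two near sensors have $\cos2\theta=-3/5$ and the two far ones have $\cos2\theta=3/5$. The sines cancel by symmetry, which confirms (3).

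### B. Bearing-only and RSS Sensors in 3D

**Theorem VI.3.** *Any $m$ targets in $\mathbb R^3$ can be served by at most $5m+1$ bearing-only or RSS sensors.*

*Proof.* Scale the targets into the open unit ball. On this ball let $\varrho(s)=(1-\|s\|^2)^{-1/2}$. We use the classical fact that the integral of $\varrho$ along every chord is $\int_{-a}^a(a^2-\tau^2)^{-1/2}d\tau=\pi$. For any $p$ in the ball, polar coordinates centered at $p$ give
$$\int\frac{(p-s)(p-s)^T}{\|p-s\|^4}\,\varrho(s)\,ds=\frac\pi2\int_{\mathbb S^2}gg^T\,dg=\frac{2\pi^2}3I_3 .$$

For $s$ in the ball and different from the targets, let $f(s)\in\mathbb R^{5m}$ list the trace-free parts of $(p-s)(p-s)^T/\|p-s\|^4$ at the $m$ targets. Then $f$ is integrable, and it has mean zero for the probability density proportional to $\varrho$.

The mean of an integrable random vector lies in the convex hull of its values. By Carathéodory's theorem, $\sum_iw_if(s_i)=0$ for at most $5m+1$ points $s_i$ and positive numbers $w_i$. This is (2) at every target. ∎

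### C. Range-only Sensors in 3D

In the remaining case, adding sensors does not always help.

**Theorem VI.4 (Icosahedral obstruction).** *No range-only network in $\mathbb R^3$ serves the twelve vertices of a regular icosahedron. The same holds for every sufficiently small perturbation of these vertices.*

*Proof.* Let $p_1,\dots,p_{12}$ be the vertices, placed on the unit sphere. Put $T(y)=yy^T/\|y\|^2$ and
$$A_j=p_jp_j^T-\tfrac13I_3,\qquad\Psi(s)=\sum_{j=1}^{12}\operatorname{tr}\big(A_jT(s-p_j)\big),\qquad s\notin\{p_1,\dots,p_{12}\}.$$
The $A_j$ are trace-free. Hence a network that serves all $p_j$ satisfies
$$0=\sum_j\operatorname{tr}\big(A_jG(p_j)\big)=\sum_iw_i\Psi(s_i). \tag{15}$$
It therefore suffices to show that $\Psi$ is positive.

*Positivity.* Write $s=\sqrt x\,e$ with $\|e\|=1$. Put $\tau_j=e^Tp_j$ and $d_j=\|s-p_j\|^2=1+x-2\sqrt x\,\tau_j$. Then $2p_j^T(p_j-s)=d_j+1-x$ and $\sum_jd_j=12(1+x)$. Hence
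$$\Psi(s)=\sum_j\frac{(d_j+1-x)^2}{4d_j}-4=5-3x+3(1-x)^2\cdot\frac1{12}\sum_j\frac1{d_j}. \tag{16}$$

The icosahedron is a spherical $5$-design [13]. Thus $\frac1{12}\sum_jH(\tau_j)=\frac12\int_{-1}^1H$ for every polynomial $H$ of degree at most five.

Let $f(\tau)=1/(1+x-2\sqrt x\,\tau)$. Take $H$ to match $f$ and $f'$ at the Gauss nodes $0$ and $\pm\sqrt{3/5}$. The sixth derivative of $f$ is nonnegative wherever the denominator is positive. So the Hermite remainder formula gives $f(\tau_j)\ge H(\tau_j)$. The three-point Gauss rule is exact for $H$, and therefore
$$\frac1{12}\sum_j\frac1{d_j}\ \ge\ \frac49f(0)+\frac5{18}\Big(f\big(\sqrt{3/5}\big)+f\big(-\sqrt{3/5}\big)\Big)=\frac{15x^2+14x+15}{3(1+x)(5x^2-2x+5)} .$$
Substituting into (16) gives
$$\Psi(s)\ \ge\ \frac{8x^2-16x+40}{(1+x)(5x^2-2x+5)}\ >\ \frac1{1+\|s\|^2}. \tag{17}$$
The last step uses $3x^2-14x+35>0$. This contradicts (15).

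*Perturbations.* Let $\tilde p_j$ be close to $p_j$. We seek symmetric trace-free matrices $\tilde A_j$ such that
$$\sum_j\tilde A_j=0,\qquad\sum_j\tilde p_j\otimes\tilde A_j=0. \tag{18}$$
The unperturbed data satisfy (18), by the design property. The $4\times12$ matrix with columns $(1,\tilde p_j)$ has rank four. Project the tuple $(A_j)$ entrywise and orthogonally onto its kernel. This gives a solution of (18) with $\tilde A_j\to A_j$ as the perturbation tends to zero.

Define $\tilde\Psi$ from $\tilde p_j$ and $\tilde A_j$. We show that it is positive in three regions.

(i) Let $\|s\|\ge2$. By (18), the constant and linear terms cancel in the Taylor expansions of $T(s-\tilde p_j)$ about $s$. The second derivative $T''$ is homogeneous of degree $-2$, so
$$\|s\|^2\tilde\Psi(s)=\sum_j\int_0^1(1-\tau)\operatorname{tr}\Big(\tilde A_j\,T''\Big(\frac{s-\tau\tilde p_j}{\|s\|}\Big)[\tilde p_j,\tilde p_j]\Big)d\tau .$$
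The arguments of $T''$ stay in a compact set that avoids the origin. Hence this expression converges uniformly to $\|s\|^2\Psi(s)$, which exceeds $4/5$ by (17).

(ii) At $s=p_j$, the eleven terms of $\Psi$ with index $l\neq j$ sum to $\sum_{l\ne j}(d_l/4-1/3)=7/3$. These terms are continuous there. The $j$th term of $\tilde\Psi$ is at least the smallest eigenvalue of $\tilde A_j$, which tends to $-1/3$. So $\tilde\Psi>0$, wherever it is defined, on a fixed small ball about each $p_j$.

(iii) On the rest of the ball $\|s\|\le2$, the function $\tilde\Psi$ converges uniformly to $\Psi$, which exceeds $1/5$.

Thus $\tilde\Psi>0$ for all sufficiently small perturbations, and (15) again gives a contradiction. ∎

## VII. Conclusions

This paper determined which fixed networks remain optimal while the target moves along a curve. Among networks of at least three sensors of one of the three types, in 2D or 3D, only the balanced rings of planar range-only sensors do so. All other planar networks obey the sharp bounds $4n-10$ and $2n-2$. Every finite set of targets can be served, except by range-only sensors in 3D, where twelve targets can already be too many.

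Several quantitative questions remain open. We do not know the true order of the largest locus in 3D. We do not claim that the counts $m+1$ and $5m+1$ are minimal, or that twelve is the smallest size of an obstruction. Our general constructions use unequal noise levels, and the largest finite locus of $n$ identical range-only sensors in 2D is also undetermined.
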